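# Error Amplification in Frank-Wolfe and Its Variants with Inexact Hypergradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately Frank-Wolfe (FW) methods minimize a smooth, strongly convex function when each gradient has an error of norm at most $\delta$, as in bilevel optimization with a fixed lower-level budget. On the $d$-dimensional simplex, with condition number $\kappa$, the away-step and pairwise variants reach objective error $\mathcal O(d\kappa\delta^2)$. For vanilla FW, with $\kappa\ge1000$ and small $\delta$, we prove that the worst-case error floor is $\kappa^{\Theta(d)}\delta^2$. The lower bound holds for a fixed quadratic, covers short and vanishing stepsizes, and survives averaging. In particular, for any $\gamma>0$, vanilla FW can stall at error $\delta^{1+\gamma}$ in dimension $\mathcal O(\log\delta^{-1})$, on problems where both variants reach $\mathcal O(\delta^2\log\delta^{-1})$.

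## 1 Introduction

Many learning tasks tune one set of variables through the solution of a problem in another. A standard model is

$$\min_{x\in C}\ f(x):=E(w(x),x)\qquad\text{s.t.}\quad w(x)=\Phi(w(x),x),\tag{1}$$

where $C\subset\mathbb R^d$ is compact and convex and $\Phi(\cdot,x)$ is a contraction with constant $q<1$. The hypergradient $\nabla f$ is estimated from $t$ lower-level iterations, by Iterative Differentiation (ITD) or Approximate Implicit Differentiation (AID). The error $\delta$ is roughly of order $q^t$ (Grazzi et al., 2020), and it persists as long as $t$ is fixed.

Palmieri et al. (2026) combine these estimates with vanilla FW, away-step FW, and a pairwise FW method with a cap on swap steps. They obtain the same accuracy for all three: a FW gap of order $\delta$, and hence an objective error of order $\delta$ when $f$ is convex. Their experiments nevertheless favor the two variants.

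Away steps are normally introduced for speed. We ask whether they also change *the accuracy that a given lower-level budget can deliver*, however many upper-level iterations are allowed. We consider strongly convex objectives, for which a constant gradient bias costs only $\mathcal O(\delta^2)$ in objective value. It turns out that vanilla FW can accumulate varying errors by a factor exponential in the dimension, while the variants cannot.

**Contributions.** Let $f$ be $L$-smooth with condition number $\kappa$.

- **An error floor for vanilla FW on polytopes.** We bound the limiting objective error by $(49H^2\kappa)^d\delta^2/(2L)$. Here $H$ depends only on the polytope and equals $1$ for simplices and boxes. The bound does not depend on the position of the minimizer.

- **Exponential amplification.** Our main result is that exponential growth really occurs. For $\kappa\ge1000$ we construct a quadratic on the simplex of dimension $d=2m-1$ on which vanilla FW can be held forever at error $\Omega\big((\kappa/250)^m\delta^2/(dL)\big)$.

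- **A separation between FW and its variants.** On the same simplex, both variants reach error $81d\kappa\delta^2/L$. Already in logarithmic dimension they can therefore almost square the accuracy of vanilla FW. For (1), this corresponds to about half as many lower-level iterations per step.

## 2 Related Work

We first recall what is known about gradient errors in FW methods, and then the work on polyhedral dynamics from which our proofs borrow.

**Frank-Wolfe with inexact gradients.** For convex objectives, gradient errors add a term of order $\delta$ to the FW rate, independently of the dimension (Freund and Grigas, 2016). Nonconvex analyses in terms of the FW gap are given by Venturini et al. (2023), Hu (2026) and Palmieri et al. (2026). Under strong convexity, projected gradient descent gets within distance $\mathcal O(\delta)$ of the minimizer (Schmidt et al., 2011). The bounds just cited give FW only $\mathcal O(\sqrt\delta)$.

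The closest result is due to Harks (2026), who proves last-iterate rates for FW on variational inequalities over polytopes. There, oracle errors with a decaying envelope of order $n^{-p}$ contribute $\mathcal O(n^{-p})$ to the distance from the solution. A linear response of the distance to vanishing errors is thus already known. We treat persistent errors, give a constant that is uniform over the function class, and prove that it must be exponential in $d$. We know of no earlier lower bound of this kind for FW.

Linear convergence of the variants with exact gradients is due to Guélat and Marcotte (1986) and Lacoste-Julien and Jaggi (2015). Our bound for the variants is a short perturbation of the latter argument.

**Perturbations of polyhedral dynamics.** Normal reflection on a polyhedron depends in a Lipschitz way on its input (Dupuis and Ishii, 1991; Krejčí and Vladimirov, 2001). Subgradient flows of piecewise linear convex functions have a similar property (Sharifnassab et al., 2020). From this literature we take the idea of treating faces of different dimensions at geometrically separated scales. The large sensitivity of reflection in a narrow wedge is also classical. Our lower bound connects many such wedges so that their gains multiply while the condition number stays fixed.

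## 3 Error floors of Frank-Wolfe algorithms with inexact gradients

This section states our results for the problem $\min_{x\in C}f(x)$. The proofs are in Appendix A.

**Assumption 3.1.** The set $C\subset\mathbb R^d$ is a polytope of diameter $\Delta>0$. The function $f\colon\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We set $\kappa=L/\mu$.

**Assumption 3.2.** For some $\delta>0$, the estimate $\widetilde\nabla_n$ used at iteration $n$ satisfies $\|\widetilde\nabla_n-\nabla f(x_n)\|\le\delta$.

Norms are Euclidean unless indicated otherwise. Let $x^*$ be the minimizer of $f$ on $C$, and let $f^*=f(x^*)$. Each method below updates $x_{n+1}=x_n+\eta_nd_n$ and runs without a stopping test. We write

$$\tilde g_n=-\widetilde\nabla_n^\top d_n,\qquad D_n=f(x_n)-f^*,\qquad \Sigma_d=\operatorname{conv}\{0,e_1,\dots,e_d\}.$$

### 3.1 Vanilla Frank-Wolfe: upper bound

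Vanilla FW selects a vertex $s_n$ minimizing $\widetilde\nabla_n^\top x$ over $C$, and takes $d_n=s_n-x_n$ and $\eta_n\in[0,1]$. We consider two stepsize rules.

- **(S)** The short step $\eta_n=\min\{1,\tilde g_n/(L\|d_n\|^2)\}$, with $\eta_n=1$ if $d_n=0$. This is the explicit rule used by Palmieri et al. (2026).
- **(V)** Any prescribed sequence with $\eta_n\to0$ and $\sum_n\eta_n=\infty$, such as $2/(n+2)$.

The geometry of $C$ enters through

$$H=\max\left\{\frac{\operatorname{dist}(s,F)}{\operatorname{dist}(s,\operatorname{aff}F)}\ :\ F\text{ a nonempty face of }C,\ s\notin F\text{ a vertex of }C\right\}\ge1 .$$

For $\Sigma_d$, probability simplices, boxes and their products, the projection of a vertex onto $\operatorname{aff}F$ lies in $F$. For these sets $H=1$.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, suppose that the stepsizes of vanilla FW satisfy*

$$L\eta_n\|d_n\|^2\le\max\{\tilde g_n,\ 4\delta\|d_n\|\}\qquad(n\ge n_0).\tag{2}$$

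*Then, for every $n\ge n_0$,*

$$D_n\le D_{n_0}\prod_{j=n_0}^{n-1}\Big(1-\frac{\eta_j}4\Big)+(49H^2\kappa)^d\,\frac{\delta^2}{2L}.\tag{3}$$

*Moreover, under either (S) or (V), $\limsup_nD_n\le(49H^2\kappa)^d\delta^2/(2L)$.*

**Remark 3.4.** Under both rules one also has the classical dimension-free bound $\limsup_nD_n\le3\delta\Delta$. We recall its proof in Appendix A.

### 3.2 Vanilla Frank-Wolfe: lower bound

We now state the main result.

**Theorem 3.5.** *Let $m\ge2$, $d=2m-1$, $L>0$ and $\kappa\ge1000$. There is a quadratic $f$ satisfying Assumption 3.1 on $C=\Sigma_d$, with $\mu=L/\kappa$, that has the following property. For every $0<\delta\le L\kappa^{-m}$, every $x_0\in C$, and either stepsize rule (S) or (V), there are estimates satisfying Assumption 3.2 and an index $n_1$ such that the vanilla FW iterates obey*

$$f(x)-f^*\ \ge\ \frac{10^{-6}}{d}\Big(\frac{\kappa}{250}\Big)^{m}\frac{\delta^2}{L}\qquad\text{for all }x\in\operatorname{conv}\{x_n:n\ge n_1\}.\tag{4}$$

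**Remark 3.6.**

(i) The quadratic does not depend on $\delta$, and its minimizer lies in the interior of $\Sigma_d$.

(ii) The bound applies to every late iterate and to every average of late iterates.

(iii) No adversarial tie-breaking is needed. Whenever the error is nonzero, the linear subproblem has a unique solution.

(iv) The numerical constants have not been optimized.

### 3.3 Away-step and pairwise Frank-Wolfe

Let $C=\Sigma_d$. The support of $x_n$ is the set of vertices with positive barycentric weight. Let $v_n$ maximize $\widetilde\nabla_n^\top v$ over the support.

The away-step method uses whichever of $s_n-x_n$ and $x_n-v_n$ gives the larger $\tilde g_n$. The pairwise method uses $s_n-v_n$. Both take

$$\eta_n=\min\{\eta_n^{\max},\ \tilde g_n/(L\|d_n\|^2)\},$$

where $\eta_n^{\max}$ is the largest feasible stepsize. They do not move if $d_n=0$.

A *swap* is a maximal pairwise step toward a vertex outside the support. We use the cap of Palmieri et al. (2026): after $R$ swaps, the next swap is replaced by an iteration of the away-step method, and the count restarts.

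**Theorem 3.7.** *Under Assumptions 3.1 and 3.2 with $C=\Sigma_d$, both variants satisfy $D_n\le81\,d\,\delta^2/\mu$ for all sufficiently large $n$.*

Together, Theorems 3.5 and 3.7 give the announced separation.

**Corollary 3.8.** *For every $\gamma>0$ there is $\kappa$ such that the following holds for all sufficiently small $\delta$. There are $d\le\log\delta^{-1}$ and a quadratic on $\Sigma_d$, with $L=1$ and $\mu=1/\kappa$, such that:*

- *vanilla FW, under (S) or (V), has $\liminf_nD_n\ge\delta^{1+\gamma}$ for some estimates satisfying Assumption 3.2;*
- *both variants have $\limsup_nD_n\le81\kappa\,\delta^2\log\delta^{-1}$ for all such estimates.*

Thus the exponent of $\delta$ in Remark 3.4 cannot be improved uniformly in $\kappa$, even on simplices of logarithmic dimension.

## 4 Consequences for the Bilevel Problem

Suppose that the objective in (1) satisfies Assumption 3.1 with $C=\Sigma_d$. Suppose also that the hypergradient error is at most $Bq^t$ for a constant $B$. Grazzi et al. (2020) prove such a bound for AID, with $t$ iterations on both the lower-level problem and the linear system, under Lipschitz assumptions on the data. Their bound for ITD has an additional factor of order $t$.

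By Theorem 3.7, the variants reach a limiting objective error of at most $\tau$ when

$$t\ge\frac{1}{2\log q^{-1}}\,\log\frac{81\,dB^2}{\mu\tau}.$$

By Theorem 3.3 and Remark 3.4, vanilla FW does so when

$$t\ge\frac1{\log q^{-1}}\,\min\left\{\frac12\log\frac{B^2}{2L\tau}+\frac d2\log(49\kappa),\ \ \log\frac{3\sqrt2\,B}{\tau}\right\}.$$

Vanilla FW is therefore charged either an additive term of order $d\log\kappa$ or about twice the budget. Theorem 3.5 and Corollary 3.8 show that no analysis based only on the size of the error can avoid this charge.

The errors in Theorem 3.5 can be produced by ITD and AID themselves. Let $f_0$ be the quadratic of that theorem, and set

$$\Phi(w,x)=qw,\qquad E(w,x)=f_0(x)+w^\top x .$$

Then $w(x)=0$ and $f=f_0$. If the lower-level solver starts from $w_0$, both procedures return $\nabla f(x)+q^tw_0$. Letting $w_0$ vary in the unit ball between upper-level iterations gives every error sequence allowed by Assumption 3.2 with $\delta=q^t$.

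**Remark 4.1.** The variation matters. With $t$ and $w_0$ both fixed, ITD returns the exact gradient of a single function $f_t$. If $f_t$ is also $L$-smooth, rule (S) gives $\tilde g_n\to0$, and inequality (7) below yields $\limsup_nD_n\le\delta^2/(2\mu)$. Freezing the lower-level procedure in this way is therefore a second means of preventing amplification.

## 5 An Illustrative Example

We describe the mechanism informally for $d=3$. The proofs do not rely on this section. For a small $\alpha\approx\kappa^{-1/2}$, in coordinates centered at the minimizer, the objective is essentially

$$\tfrac12\alpha^2(a_0^2+a_1^2)+\tfrac12h^2,\qquad h=b_1-a_1+\alpha a_0 .$$

Vanilla FW can raise a single coordinate, but it can lower coordinates only by shrinking the whole iterate. Coordinates that are small at $x^*$ therefore decrease slowly. We take $a_1$ and $b_1$ to be of this kind.

Errors of size $\delta$ can make $a_0$ oscillate with amplitude $\delta/\alpha^2$. The partial derivatives in $a_1$ and $b_1$ are $\alpha^2a_1-h$ and $h$. When $a_0$ rises, the first reaches zero and FW raises $a_1$. When $a_0$ falls, the second reaches zero and FW raises $b_1$. This ratchet works until $a_1$ is of order $\delta/\alpha^3$.

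Starting and stopping the oscillation of $a_0$ now makes $a_1$ oscillate, more slowly and with a larger amplitude. It can then drive another pair $(a_2,b_2)$, and so on. Away steps break the ratchet because they can lower a single coordinate directly.

## 6 Conclusions and future directions

On the simplex, the worst-case error floor of vanilla FW is exponential in the dimension, while that of its away-step and pairwise variants is at most linear. The FW-gap guarantees available for the three methods do not reveal this difference.

Several questions remain. Our bounds leave a factor of about two in the exponent of $\kappa$, and the lower bound does not cover $\kappa$ close to $1$. Our errors are worst-case, and we do not know whether the usual warm start at the previous lower-level iterate can produce them.

## A Proofs of the Results

For all three methods, smoothness, strong convexity and Assumption 3.2 give

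$$f(x_{n+1})\le f(x_n)-\eta_n\tilde g_n+\delta\eta_n\|d_n\|+\tfrac L2\eta_n^2\|d_n\|^2,\tag{5}$$

$$\widetilde\nabla_n^\top(x_n-x^*)\ge D_n+\tfrac\mu2\|x_n-x^*\|^2-\delta\|x_n-x^*\|.\tag{6}$$

For vanilla FW the left side of (6) is at most $\tilde g_n$, so

$$\tilde g_n\ge D_n-\min\{\delta^2/(2\mu),\ \delta\Delta\}.\tag{7}$$

Under (S) we have $\eta_n\ge\min\{1,\tilde g_n/(L\Delta^2)\}$. Hence either $\sum_n\eta_n=\infty$ or $\tilde g_n\to0$. In the second case, (7) already gives the limiting bounds in Theorem 3.3 and Remark 3.4. When proving those bounds we may therefore assume $\sum_n\eta_n=\infty$.

**Proof of Remark 3.4.** Under (S), inequalities (5) and (7) give

$$D_{n+1}-3\delta\Delta\le(1-\eta_n/2)(D_n-3\delta\Delta).$$

Under (V), the same holds with factor $1-\eta_n$ once $L\eta_n\Delta\le2\delta$. The claim follows. ∎

### A.1 Proof of Theorem 3.3

We construct a convex function close to $f$ for which the inexact FW vertex is an exact one. Set

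$$\Gamma=7H\sqrt\kappa,\qquad\rho_k=(\Gamma^k-1)\delta,\qquad c_k=\rho_k^2/(2L).$$

Since $\Gamma-1\ge6H\sqrt\kappa$,

$$c_{k+1}-c_k\ge\frac{(\rho_{k+1}-\rho_k)^2}{2L}>\frac{(5H\Gamma^k\delta)^2}{2\mu}.\tag{8}$$

Let $F(p)$ be the face of $C$ on which $p^\top x$ is minimal. Let $f^\sharp$ be the Fenchel conjugate of $f$, which is $1/L$-strongly convex and $1/\mu$-smooth. Define the convex function

$$W(x)=\max_{p\in\mathbb R^d}\big\{p^\top x-f^\sharp(p)+c_{\dim F(p)}\big\}.\tag{9}$$

The maximum is attained because $f^\sharp$ is strongly convex and $\dim F(\cdot)$ is bounded and upper semicontinuous.

**Lemma A.1.** *Let $p$ attain the maximum in (9) at $x$, and let $k=\dim F(p)$. Then:*

*(i) $p\in\partial W(x)$, $\ f(x)\le W(x)\le f(x)+c_k$, and $\|p-\nabla f(x)\|\le\rho_k$;*

*(ii) $F(p')\subset F(p)$ whenever $\|p'-p\|\le5\Gamma^k\delta$.*

*Proof.* Write $\psi(u)=u^\top x-f^\sharp(u)$. The subgradient property follows from (9). The function $\psi$ is $1/L$-strongly concave and attains its maximum $f(x)$ at $\nabla f(x)$. Hence

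$$f(x)\le W(x)=\psi(p)+c_k\le f(x)-\frac{\|p-\nabla f(x)\|^2}{2L}+c_k,$$

which proves (i).

For (ii), put $F=F(p)$ and suppose that $F(p')$ has a vertex $s\notin F$. Let $u$ be the unit vector pointing to $s$ from its projection onto $\operatorname{aff}F$. Each functional $p_\theta=p-\theta u$ is constant on $F$. For small $|\theta|$ we have $F(p_\theta)=F$, so the maximality of $p$ gives $\nabla\psi(p)^\top u=0$.

Let $y$ be the point of $F$ closest to $s$. Since $p'^\top(s-y)\le0$,

$$p_\theta^\top(s-y)\le\|p-p'\|\operatorname{dist}(s,F)-\theta\operatorname{dist}(s,\operatorname{aff}F).$$

Thus the first $\theta>0$ at which some vertex outside $F$ ties with $F$ satisfies $\theta\le H\|p-p'\|\le5H\Gamma^k\delta$. For this $\theta$, the face $F(p_\theta)$ strictly contains $F$ and so has dimension at least $k+1$. Smoothness gives $\psi(p_\theta)\ge\psi(p)-\theta^2/(2\mu)$. By (8), $p_\theta$ has a larger value than $p$ in (9), a contradiction. ∎

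**Proof of Theorem 3.3.** Put $X_n=\max\{0,W(x_n)-f^*-c_d\}$. By Lemma A.1(i), $X_n\le D_n\le X_n+c_d$. We show that

$$X_{n+1}\le(1-\eta_n/4)X_n\qquad(n\ge n_0).\tag{10}$$

Take $p$ and $k$ from Lemma A.1 at the point $x_{n+1}$. Let $\ell=L\eta_n\|d_n\|$, and note that $\delta+\rho_k=\Gamma^k\delta$. There are two cases.

***A)*** $\ell\le4\Gamma^k\delta$. Then $\|\widetilde\nabla_n-p\|\le\delta+\ell+\rho_k\le5\Gamma^k\delta$, so $s_n\in F(p)$. The subgradient inequalities at $x_n$ and $x^*$ give

$$(1-\eta_n)W(x_n)+\eta_nW(x^*)\ge W(x_{n+1})+\eta_n\,p^\top(x^*-s_n)\ge W(x_{n+1}).$$

Since $W(x^*)\le f^*+c_d$, we obtain $X_{n+1}\le(1-\eta_n)X_n$.

***B)*** $\ell>4\Gamma^k\delta$. Then $\ell>4\delta$, so (2) gives $\ell^2/L\le\eta_n\tilde g_n$. Also $\delta\ell+\rho_k^2/2\le(\delta+\rho_k)\ell\le\ell^2/4$. By (5),

$$W(x_{n+1})\le f(x_{n+1})+c_k\le f(x_n)-\eta_n\tilde g_n+\frac{3\ell^2}{4L}\le f(x_n)-\frac{\eta_n\tilde g_n}4 .$$

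By (7) and (8), $\tilde g_n\ge D_n-c_d$. Therefore

$$W(x_{n+1})-f^*-c_d\le(1-\eta_n/4)(D_n-c_d)\le(1-\eta_n/4)X_n .$$

This proves (10). Inequality (3) follows because $c_d\le\Gamma^{2d}\delta^2/(2L)$. Finally, (2) always holds under (S), and it holds for all large $n$ under (V). ∎

### A.2 Proof of Theorem 3.5

We define the quadratic, construct a continuous path along which it is large, and then force FW to follow that path.

Multiplying $f$, $L$, $\delta$ and the estimates by a common factor does not change the iterates. We may therefore take $L=3$, so that $\delta\le3\kappa^{-m}$.

**Parameters.** Set

$$K=m-1,\qquad\lambda=\sqrt{\kappa/250}\ge2,\qquad\alpha=\frac1{4\lambda}\le\frac18,\qquad M=64\lambda^2\ge256,$$

$$\varepsilon=\frac{\delta}{200\sqrt d},\qquad T=\frac{\delta\kappa^m}{6}\le\frac12 .$$

For $0\le k\le K$, define amplitudes, times and rates by

$$A_k=\frac{\varepsilon\lambda^k}{\alpha^2},\qquad T_k=TM^{k-K},\qquad r_k=\frac{A_k}{T_k}=\frac{3(M/\kappa)^m}{400\sqrt d}\,(64\lambda)^{-k}.$$

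The rates do not depend on $\delta$.

Name the coordinates of $\mathbb R^d$ as $a_0,\dots,a_K,b_1,\dots,b_K$. Let $r\in\mathbb R^d$ have entry $r_k$ at $a_k$ and at $b_k$. Since $M\le\kappa$, $64\lambda\ge128$ and $K\ge1$,

$$\|r\|_1\le1.02\,r_0\le\frac1{100\sqrt d},\qquad r_k\ge A_K\ge128\,\varepsilon,\qquad r_0\ge128\,r_K\ge2^{14}\varepsilon .\tag{11}$$

**The quadratic.** For $y=(a,b)$ put $h_k=b_k-a_k+\alpha a_{k-1}$ for $1\le k\le K$, and $h_0=h_{K+1}=0$. Define

$$\phi(y)=\tfrac12\alpha^2\|a\|^2+\tfrac12\|h\|^2,\qquad z(x)=x-(1-\mathbf 1^\top x)\,r,\qquad f(x)=\phi(z(x)).$$

Then

$$\partial_{b_k}\phi=h_k,\qquad\partial_{a_k}\phi=\alpha^2a_k-h_k+\alpha h_{k+1}.$$

From $\|h\|\le\|b\|+\frac98\|a\|$ we get $2\phi(y)\le2.3\|y\|^2$. From $\|b\|\le\|h\|+\frac98\|a\|$ we get $\|y\|^2\le4\|a\|^2+2\|h\|^2\le8\phi(y)/\alpha^2$. So the spectrum of $\nabla^2\phi$ lies in $[\alpha^2/4,\,2.3]$.

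The linear part of $z$ is $J=I+r\mathbf 1^\top$. By (11), its singular values lie in $[0.99,1.01]$. Since $3/\kappa=0.192\,\alpha^2$, the function $f$ satisfies Assumption 3.1 with $L=3$ and $\mu=3/\kappa$. Its minimizer is $x^*=r/(1+\|r\|_1)$, where $z(x^*)=0$ and $f^*=0$.

**Admissible paths.** Let $\mathcal Z$ be the set of points $y$ satisfying

$$0\le a_k\le A_k,\quad\partial_{a_k}\phi\ge0\quad(0\le k\le K),\qquad0\le h_k\le\alpha a_{k-1}\quad(1\le k\le K).$$

For $k\ge1$ write $u_k=a_k-b_k=\alpha a_{k-1}-h_k$. On $\mathcal Z$ we have $0\le u_k\le\alpha a_{k-1}$ and

$$\nabla\phi\ge0,\qquad\partial_{a_k}\phi+h_k=\alpha^2a_k+\alpha h_{k+1}\le2\alpha^2a_k .\tag{12}$$

It follows that, on $\mathcal Z$,

$$y\le r,\qquad\partial_{a_0}\phi\le2\varepsilon,\qquad r^\top\nabla\phi\le2\varepsilon r_0\sum_{k\ge0}64^{-k}\le2.04\,\varepsilon r_0 .\tag{13}$$

Call a path $y\colon[0,\bar\sigma]\to\mathcal Z$ *admissible* if it can be written as

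$$y(\sigma)=y(0)+U(\sigma)-V(\sigma)\,r,$$

subject to two conditions:

- the functions $U_1,\dots,U_d,V$ are continuous, nondecreasing and zero at $0$;
- each $U_i$ is constant on every interval on which $\partial_i\phi(y(\sigma))>2\varepsilon$.

We call $V(\bar\sigma)$ the *waiting time*. Concatenations of admissible paths are admissible. We use two kinds of pieces, each starting from a point of $\mathcal Z$ whose data carry the superscript $\circ$.

*Waits.* Take $V(\sigma)=\sigma$ and

$$a_k(\sigma)=(a_k^\circ-r_k\sigma)_+,\qquad h_k(\sigma)=(h_k^\circ-\alpha r_{k-1}\sigma)_+ .$$

These formulas determine $b(\sigma)$, and they preserve the bounds on $a_k$ and $h_k$. If $h_k(\sigma)=0$, then $\partial_{a_k}\phi\ge0$ is immediate. Otherwise $h_k$ has decreased by $\alpha r_{k-1}\sigma$, while $\alpha^2a_k+\alpha h_{k+1}$ has decreased by at most $2\alpha^2r_k\sigma\le\alpha r_{k-1}\sigma$. Thus the path stays in $\mathcal Z$.

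The function $U_{a_k}=a_k(\sigma)-a_k^\circ+r_k\sigma$ is nondecreasing and grows only where $a_k=0$. At such points $\partial_{a_k}\phi=h_k=0$ by (12). The quantity $u_k$ is constant while $h_k>0$ and nonincreasing afterwards. Hence $U_{b_k}=U_{a_k}+u_k^\circ-u_k(\sigma)$ is nondecreasing and grows only where $h_k=0$. So waits are admissible, and they do not increase $u_k$.

*Strokes.* Keep $V=0$ and $b=b^\circ$, and increase $a_0$ from $a_0^\circ$. For each value of $a_0$, let $a_1,\dots,a_K$ solve

$$a_k=\max\Big\{a_k^\circ,\ \frac{b_k-\alpha b_{k+1}+\alpha a_{k-1}+\alpha a_{k+1}}{1+2\alpha^2}\Big\}\quad(1\le k<K),$$

$$a_K=\max\Big\{a_K^\circ,\ \frac{b_K+\alpha a_{K-1}}{1+\alpha^2}\Big\}.$$

Each fraction is the value of $a_k$ at which $\partial_{a_k}\phi$ vanishes. The right sides form an order-preserving contraction in the maximum norm, which is nondecreasing and Lipschitz in $a_0$. The solution is therefore unique, continuous and nondecreasing in $a_0$, and it equals $a^\circ$ at the start. For $k\ge1$ it satisfies $\partial_{a_k}\phi\ge0$, with equality if $a_k>a_k^\circ$.

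The stroke ends as soon as $a_k=A_k$ for some $k\in\{0,\dots,K\}$. Its *order* is the largest such $k$.

During a stroke, $u_k$ increases by exactly as much as $a_k$, so $h_k\le\alpha a_{k-1}$ is preserved. We check $h_k\ge0$ by downward induction on $k$. If $a_k$ has moved, then $h_k=\alpha^2a_k+\alpha h_{k+1}\ge0$. If it has not, then $h_k\ge h_k^\circ$. The stroke thus stays in $\mathcal Z$. Since $\partial_{a_0}\phi\le2\varepsilon$ by (13), it is admissible.

For $\theta\in[0,1/2]$, let $y^\theta\in\mathcal Z$ have $a_K=b_K=\theta A_K$ and all other coordinates zero.

**Lemma A.2.** *For every $\theta\in[0,1/2]$ there is an admissible path from $y^\theta$ to $y^{1/2}$ with waiting time in $[1/2,3/2]$, along which $a_K\ge(\theta-1/M)A_K$.*

*Proof.* Start at $y^\theta$ and alternate strokes and waits as follows.

- After a stroke of order $k<K$, wait for time $T_k$. Call this stroke and wait a *cycle of order $k$*. It ends with $a_0=\dots=a_k=0$, since $A_j=r_jT_j\le r_jT_k$ for $j\le k$.
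- After a stroke of order $K$, wait for time $T/2$ and stop. Since $T/2\ge T_{K-1}$, the endpoint is $y^{1/2}$.

We claim the following for $0\le k\le K$: a finite run of consecutive cycles of orders less than $k$, beginning with $a_0=\dots=a_{k-1}=0$, has waiting time at most $T_k$.

For $k=0$ the run is empty. Let $k\ge1$, and suppose that the run contains $N$ cycles of order $k-1$. These split the remaining cycles into $N+1$ possibly empty subruns. Each subrun begins with $a_0=\dots=a_{k-1}=0$, and hence with $u_k=0$. By induction, the total waiting time is at most $(2N+1)T_{k-1}$.

At the end of a stroke of order $k-1$, inequality (12) gives

$$u_k=\alpha A_{k-1}-h_k\ge\alpha A_{k-1}-2\alpha^2A_k=8A_k/M .$$

Waits do not increase $u_k$, and strokes increase $u_k$ and $a_k$ equally. So the strokes of the run add at least $8NA_k/M$ to $a_k$. The waits remove at most $(2N+1)r_kT_{k-1}=(2N+1)A_k/M$. The net increase of $a_k$ over the run is therefore at least

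$$(6N-1)A_k/M.\tag{14}$$

Since $0\le a_k\le A_k$, we get $6N-1\le M$, and so $2N+1\le M$. This proves the claim, because $MT_{k-1}=T_k$.

Every cycle waits for at least $T_0>0$. By the claim with $k=K$, a stroke of order $K$ occurs after finitely many cycles. The total waiting time of the path lies in $[T/2,3T/2]$.

Applying (14) with $k=K$ to each initial run shows that $a_K\ge(\theta-1/M)A_K$ at the end of every cycle. The same bound holds at both endpoints of the path. It then holds throughout, because $a_K$ is nondecreasing in strokes and nonincreasing in waits.

Finally, repeat the construction from $y^{1/2}$ until the total waiting time is at least $1/2$. It is then at most $1/2+3T/2\le3/2$. ∎

Next we make the discrete algorithm follow this path. Define the box

$$\mathcal B=\{\zeta\in\mathbb R^d:\ -20\varepsilon\,r/r_0\le\zeta\le20\varepsilon\mathbf 1\},$$

which is a neighborhood of the origin.

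**Lemma A.3.** *Suppose that $z(x_{n_0})\in y^\theta+2\mathcal B$ for some $\theta\in[0,1/2]$. Under (V), suppose also that $\eta_n\le\varepsilon$ for $n\ge n_0$. Then there are estimates satisfying Assumption 3.2 and an index $n'>n_0$ such that*

$$z(x_{n'})\in y^{\theta'}+2\mathcal B\quad\text{for some }\theta'\in[1/6,1/3].$$

*If $\theta\ge1/6$, the $a_K$-coordinate of $z(x_n)$ is at least $A_K/20$ for $n_0\le n\le n'$.*

*Proof.* Let $y,U,V$, defined on $[0,\bar\sigma]$, be given by Lemma A.2. We have $U(\bar\sigma)=y^{1/2}-y^\theta+V(\bar\sigma)r\le3r$, so $\|U(\bar\sigma)\|_1\le0.03$.

*Step 1: counters.* We use the standard rescaling that turns FW averages into sums. Set

$$\omega_{n_0}=1,\qquad\omega_{n+1}=\frac{\omega_n}{1-\eta_n},\qquad\gamma_n=\omega_{n+1}-\omega_n .$$

Let $\hat U_{n,i}$ be the sum of the $\gamma_j$ with $n_0\le j<n$ and $s_j=e_i$. Let $\hat V_n$ be the corresponding sum for $s_j=0$. The map $z$ is affine, with $z(e_i)=e_i$ and $z(0)=-r$. Hence

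$$\omega_nz(x_n)=z(x_{n_0})+\hat U_n-\hat V_nr,\qquad\omega_n=1+\|\hat U_n\|_1+\hat V_n .\tag{15}$$

*Step 2: the estimates.* Let $\sigma_n$ be the largest $\sigma$ with $U(\sigma)\le\hat U_n$ and $V(\sigma)\le\hat V_n$. If $\sigma_n=\bar\sigma$, stop and set $n'=n$.

Otherwise, one of $U_1,\dots,U_d,V$ equals its counter at $\sigma_n$ and exceeds it for all larger $\sigma$. Select such a function, and put $p=\nabla\phi(y(\sigma_n))/\omega_n\ge0$.

- If $V$ is selected, let $\widetilde\nabla_n=p+\varepsilon\mathbf 1$. The unique FW vertex is $s_n=0$.
- If $U_i$ is selected, let $\widetilde\nabla_n$ be $p+\varepsilon\mathbf 1$ with its $i$th entry replaced by $-\varepsilon$. The unique FW vertex is $s_n=e_i$. Admissibility and continuity give $p_i\le2\varepsilon$.

In both cases $\|\widetilde\nabla_n-p\|_\infty\le3\varepsilon$.

*Step 3: tracking.* We prove by induction that

$$0\le\hat U_n-U(\sigma_n)\le20\varepsilon\mathbf 1,\qquad0\le\hat V_n-V(\sigma_n)\le20\varepsilon/r_0 .\tag{16}$$

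This is clear at $n_0$. Assume it at $n$. Then (11) and (15) give

$$1\le\omega_n\le2.53+20d\varepsilon+20\varepsilon/r_0\le3,\qquad\zeta_n:=\omega_nz(x_n)-y(\sigma_n)\in3\mathcal B .\tag{17}$$

By (11) and (13), $y(\sigma_n)+\zeta_n\le2r$. Since $x_n=z(x_n)+(1-\mathbf 1^\top x_n)r$, we obtain $0\le x_n\le3r$ and $\mathbf 1^\top x_n\le0.03$. The $a_0$-coordinate of $x_n$ is then at least $0.97r_0-60\varepsilon\ge0.9r_0$. Also, by (11) and (13),

$$(p+\varepsilon\mathbf 1)^\top x_n\le3(2.04+1.02)\,\varepsilon r_0\le10\,\varepsilon r_0 .$$

Under (S), these bounds control the stepsize.

- If $s_n=0$, then $0.9\varepsilon r_0\le\tilde g_n\le10\varepsilon r_0$ and $\|d_n\|\ge0.9r_0$. So $\eta_n\le5\varepsilon/r_0$.
- If $s_n=e_i$, then $0.97\varepsilon\le\tilde g_n\le2\varepsilon$ and $\|d_n\|\ge0.97$. So $\eta_n\le\varepsilon$.

The same upper bounds on $\eta_n$ hold under (V) by hypothesis. In all cases $\eta_n\le1/4$, so $\gamma_n=\omega_n\eta_n/(1-\eta_n)\le4\eta_n$.

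The selected counter had zero excess in (16) and increases by $\gamma_n$. The other counters do not change, and $\sigma_{n+1}\ge\sigma_n$. This proves (16) at $n+1$.

*Step 4: size of the errors.* Since $\nabla\phi$ is linear,

$$\nabla f(x_n)=J^\top\nabla\phi(z(x_n))=p+(r^\top p)\mathbf 1+J^\top\nabla\phi(\zeta_n)/\omega_n .$$

We have $0\le r^\top p\le\varepsilon$, $\|J^\top\nabla^2\phi\|\le3$ and $\|\zeta_n\|_\infty\le60\varepsilon$. Therefore

$$\|\widetilde\nabla_n-\nabla f(x_n)\|\le(3+1+180)\,\varepsilon\sqrt d\le\delta .$$

*Step 5: conclusion.* Suppose that the procedure never stops. Then $\sum_n\eta_n=\infty$: under (V) by definition, and under (S) by the lower bounds on $\tilde g_n$ in Step 3. This forces $\omega_n\to\infty$, contradicting (17). So the procedure stops at some $n'$.

There $\hat V_{n'}\ge V(\bar\sigma)\ge1/2$, so $n'>n_0$ and $\omega_{n'}\in[3/2,3]$. By (17),

$$z(x_{n'})=\frac{y^{1/2}+\zeta_{n'}}{\omega_{n'}}\in y^{\theta'}+2\mathcal B,\qquad\theta'=\frac1{2\omega_{n'}}\in[1/6,1/3].$$

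Finally, by (11), the $a_K$-coordinate of $\zeta_n$ is at least $-60\varepsilon r_K/r_0\ge-60\cdot2^{-14}A_K$. If $\theta\ge1/6$, Lemma A.2 and (17) show that the $a_K$-coordinate of $z(x_n)$ is at least

$$\frac13\Big(\frac16-\frac1{256}-\frac{60}{2^{14}}\Big)A_K\ge\frac{A_K}{20}.\qquad∎$$

**Proof of Theorem 3.5.** Begin by returning exact gradients. They satisfy Assumption 3.2 for every positive error level, so Remark 3.4 and strong convexity show that the exact iteration converges to $x^*$. After finitely many iterations, the hypotheses of Lemma A.3 therefore hold with $\theta=0$.

From then on, apply Lemma A.3 repeatedly. Let $n_1$ be the index at which the first application ends. All later applications have $\theta\ge1/6$, so the $a_K$-coordinate of $z(x_n)$ is at least $A_K/20$ for every $n\ge n_1$. Since $z$ is affine, the same holds for every convex combination $x$ of these iterates. Hence

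$$f(x)-f^*\ge\frac{\alpha^2A_K^2}{800}=\frac{\lambda^{2m}\varepsilon^2}{50}=\frac{(\kappa/250)^m\,\delta^2}{2\cdot10^6\,d}.$$

With $L=3$, this implies (4). ∎

### A.3 Proofs of Theorem 3.7 and Corollary 3.8

**Proof of Theorem 3.7.** Let $\pi$ and $\pi^*$ be the barycentric weights of $x_n$ and $x^*$. The entries of $\pi-\pi^*$ sum to zero and are positive only on the support of $x_n$. The positive entries sum to $\frac12\|\pi-\pi^*\|_1\le\|x_n-x^*\|_1$. Therefore

$$\widetilde\nabla_n^\top(x_n-x^*)\le\sqrt d\,\|x_n-x^*\|\ \widetilde\nabla_n^\top(v_n-s_n)\le2\sqrt d\,\|x_n-x^*\|\,\tilde g_n .$$

By (6) and the arithmetic-geometric mean inequality, the left side is at least $(\sqrt{2\mu D_n}-\delta)\|x_n-x^*\|$.

Set $\bar D=80d\delta^2/\mu$. Whenever $D_n\ge\bar D$, we obtain

$$\tilde g_n\ge\tfrac12(\sqrt{160}-1)\,\delta\ge4\sqrt2\,\delta\ge4\delta\|d_n\| .$$

Since $L\eta_n\|d_n\|^2\le\tilde g_n$, inequality (5) then gives

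$$D_{n+1}\le D_n-\eta_n\tilde g_n/4\qquad\text{if }D_n\ge\bar D.\tag{18}$$

At every iteration, (5) also gives

$$D_{n+1}\le D_n+\delta\eta_n\|d_n\|-\tfrac L2\eta_n^2\|d_n\|^2\le D_n+\delta^2/(2L).\tag{19}$$

Suppose that $D_n\ge\bar D$ for all $n$. By (18), $f$ never increases, and each step with $\eta_n=\tilde g_n/(L\|d_n\|^2)$ or $\eta_n=1$ decreases it by at least a fixed positive amount. There are thus finitely many such steps. Every other step either shrinks the support or is a swap, which preserves its size. Eventually all steps must be swaps. This is impossible, because the away-step method has no swaps and the pairwise method caps them.

So $D_n<\bar D$ for some $n$. By (18) and (19), all later iterates have error at most $\bar D+\delta^2/(2L)\le81d\delta^2/\mu$. ∎

**Proof of Corollary 3.8.** Take

$$\kappa=\max\{1000,\,250^{2/\gamma}\},\qquad m=\lfloor\log\delta^{-1}/\log\kappa\rfloor,\qquad d=2m-1 .$$

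For small $\delta$ we have $m\ge2$, $d\le\log\delta^{-1}$ and $\delta\le\kappa^{-m}$. Moreover, $\kappa^m\ge1/(\kappa\delta)$ and $250^m\le\delta^{-\gamma/2}$. The right side of (4) is thus at least $10^{-6}\delta^{1+\gamma/2}/(\kappa d)$, which exceeds $\delta^{1+\gamma}$ for small $\delta$. The bound for the variants is Theorem 3.7. ∎
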